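\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Metric Distortion of Ranked Pairs:\\ A Lower Bound on a Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Goel, Krishnaswamy and Munagala that the metric
distortion of Ranked Pairs, and of the Schulze rule, tends to $5$ along a
sequence of instances, however ties are broken. We give a short geometric
proof. The alternatives zigzag across a circle, two groups of agents sit near
one end of the zigzag, and a third group sits at the center. Costs are
Euclidean distances, so there are no metric inequalities to verify, and one
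observation about perpendicular bisectors identifies the winner. Separately,
we show that if agents and alternatives lie in Euclidean space of dimension
$k\ge 2$, with no limit on their numbers, then the worst-case distortion of
both rules is exactly $2k+1$. In particular, $5$ is the exact value in the
plane.
\end{abstract}

\section{Introduction}

A social choice rule turns the rankings submitted by a group of agents into
one winning alternative. In the metric model of Anshelevich, Bhardwaj and
Postl \cite{ABP}, agents and alternatives are points of a metric space, and
each agent ranks the alternatives by distance. The rule sees the rankings
alone. Its \emph{distortion} is the largest factor by which the winner's total
distance to the agents can exceed that of the best alternative.

No deterministic rule has distortion below $3$, and Ranked Pairs was once
conjectured to meet this bound \cite{ABP}. Goel, Krishnaswamy and Munagala
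\cite{GKM} refuted the conjecture with a lower bound of $5$. Their proof
couples two families of cyclic permutations and assigns a table of costs to
the resulting rankings. It checks six inequalities on this table, applies a
lemma that extends the table to a metric, and finds the winner by a case
analysis of the pairwise vote counts. In this paper we start from points in
the plane and read the rankings off them. The table, the inequalities, the
extension lemma and the case analysis are then all unnecessary.

\paragraph{Warm-up example on the line}
The usual lower bound of $3$ \cite{ABP} goes as follows. Put alternatives
$c_0$ at $1$ and $c_1$ at $-1$. Put $n$ agents at $1$, and put $n+1$ agents,
who break their tie in favor of $c_1$, at the origin. The majority elects
$c_1$, at total cost $3n+1$, while $c_0$ costs $n+1$.

A second group of $n$ agents near $c_0$ would raise this ratio to about $5$,
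if only $c_1$ still won. To keep it winning, we pull the two groups slightly
apart and add alternatives along the unit circle, placed so that the two
groups disagree about every consecutive pair. The agents at the origin then
decide each of these contests.

\subsection{Our contributions}

\paragraph{A short proof of the lower bound}
Our main contribution is a new proof of the Ranked Pairs theorem of \cite{GKM}
(Theorem~3 in the arXiv version) and of its corollary for the Schulze rule.

\begin{result}[Theorem \ref{thm:main}, Corollary \ref{cor:schulze}]
There is a sequence of instances on which the distortion of Ranked Pairs, and
of the Schulze rule, tends to $5$ under every way of breaking ties. Each
instance has at most three distinct rankings, and the lower bound is witnessed
by distances in the Euclidean plane.
\end{result}

\paragraph{Exact bounds in Euclidean space}
The circle is a worst case for the plane, and the same idea works in every
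higher dimension. This second result plays no part in the proof of the first.

\begin{result}[Theorem \ref{thm:euclid}]
For $k\ge2$, the worst-case distortion of either rule over Euclidean distances
in $\R^k$, with arbitrarily many agents and alternatives, equals $2k+1$.
\end{result}

\subsection{Related Literature}

Besides the original proof \cite{GKM}, the only proof of the lower bound that
we know is due to Kempe \cite{Kempe}. He generalizes the construction of
\cite{GKM} and shows that both rules have distortion $\Theta(\sqrt m)$ on $m$
alternatives in general metrics. Our second result implies that the distortion
is unbounded, but we do not recover his rate. We keep two ideas from
\cite{GKM}: a path of heavy edges through all the alternatives forces the
winner, and agents equidistant from all the alternatives can vote along that
path. What we add is the realization of the path on a circle with three groups
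of agents.

Chains of majority votes that lead far from the agents by repeatedly changing
coalitions are familiar from McKelvey's work on spatial voting
\cite{McKelvey}, and our zigzag is a chain of this kind. The supermajority
threshold $k/(k+1)$ behind our upper bound is that of Greenberg
\cite{Greenberg}, and we use Helly's theorem as in the standard proof of the
centerpoint theorem \cite{Matousek}. Planar elections with an agent
equidistant from all alternatives also arise in the study of Condorcet-winning
sets \cite{AH}. Distortion bounds that depend on dimension have been obtained
for the single transferable vote \cite{AFP}.

Distortion $3$ is now known to be achievable by a deterministic rule
\cite{GHS}, though not by one that uses only pairwise vote counts \cite{CRTW}.
See \cite{LW} for recent bounds on that class of rules.

\section{Preliminaries}

\subsection{Social Choice Rules}

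An \emph{instance} $\sigma$ consists of a set $\V$ of $N$ agents, each with a
strict ranking of a finite set $\C$ of alternatives. For distinct
$c,c'\in\C$, the \emph{weight} $w(c,c')$ of the edge $c\to c'$ is the number
of agents who rank $c$ above $c'$.

\begin{itemize}
\item \textbf{Ranked Pairs} \cite{Tideman}: Go through the edges from heaviest
to lightest, taking edges of equal weight in any order. \emph{Lock} each edge
unless it forms a directed cycle with edges already locked. The alternative
with no incoming locked edge wins.
\item \textbf{Schulze} \cite{Schulze}: Consider directed paths whose edges all
have weight at least $N/2$. The \emph{strength} of such a path is its least
edge weight. Let $p(c,c')$ be the greatest strength of a path from $c$ to
$c'$, or $0$ if there is none. Any $x$ with $p(x,c)\ge p(c,x)$ for all
$c\ne x$ may be declared the winner.
\end{itemize}

\subsection{Metric costs and distortion}

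As in \cite{GKM}, a metric $d$ on $\V\cup\C$ may put several agents or
alternatives at the same point. It is \emph{consistent} with $\sigma$ if
$d(v,c)\le d(v,c')$ whenever $v$ ranks $c$ above $c'$. The social cost of $c$
is $\phi(c,d)=\sum_{v\in\V}d(v,c)$, and the distortion of a rule $f$ on
$\sigma$ is
\[
\dist(f,\sigma)=\sup_{d\text{ consistent with }\sigma}\;
\frac{\phi(f(\sigma),d)}{\min_{c\in\C}\phi(c,d)},
\]
with $0/0$ read as $1$. The next estimate is standard \cite{ABP}. We use it
only for upper bounds.

\begin{lemma}\label{lem:support}
If $s\ge1$ agents $v$ satisfy $d(v,x)\le d(v,y)$, then
$\phi(x,d)\le(2N/s-1)\,\phi(y,d)$.
\end{lemma}

\begin{proof}
Each of these agents has $d(x,y)\le d(v,x)+d(v,y)\le 2d(v,y)$, so
$d(x,y)\le 2\phi(y,d)/s$. Each of the others pays at most $d(x,y)$ more for
$x$ than for $y$. Hence
$\phi(x,d)\le\phi(y,d)+(N-s)\cdot 2\phi(y,d)/s$.
\end{proof}

\section{Lower bounds on distortion}

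\subsection{Ranked Pairs}

We want the best alternative $c_0$ to lose to the diametrically opposite
alternative $c_n$. Figure~\ref{fig:circle} shows the path of heavy edges that
brings this about.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2.3,>=stealth]
\draw[gray] (0,0) circle (1);
\draw[dashed,gray] (191.25:1.1)--(11.25:1.1);
\draw[dashed,gray] (168.75:1.1)--(-11.25:1.1);
\foreach \idx/\ang in
  {0/0,1/-22.5,2/45,3/-67.5,4/90,5/-112.5,6/135,7/-157.5,8/180}{
  \node[circle,fill,inner sep=1.2pt] (c\idx) at (\ang:1) {};
  \node at (\ang:1.17) {$c_{\idx}$};}
\foreach \src/\dst in {8/7,7/6,6/5,5/4,4/3,3/2,2/1,1/0}{
  \draw[->] (c\src)--(c\dst);}
\node[draw,inner sep=3pt] at (22.5:1) {};
\node[draw,inner sep=3pt] at (-22.5:1) {};
\node[draw,inner sep=3pt] at (0,0) {};
\node at (22.5:1.17) {$A$};
\node at (-22.5:1.36) {$B$};
\node at (0,-0.16) {$Z$};
\end{tikzpicture}
\caption{The construction for $n=8$. Squares mark the three groups of agents.
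The perpendicular bisector of every arrow is one of the two dashed lines, and
both lines separate $A$ from $B$.}
\label{fig:circle}
\end{figure}

\begin{theorem}[Goel, Krishnaswamy and Munagala \cite{GKM}]\label{thm:main}
There are instances $\sigma^{(n)}$, $n\ge2$, whose Ranked Pairs winner does
not depend on tie-breaking and for which
\[
\lim_{n\to\infty}\dist(\text{Ranked-Pairs},\sigma^{(n)})=5.
\]
\end{theorem}

\begin{proof}
Let $\delta=\pi/n$. For $0\le j\le n$, put the alternative $c_j$ on the unit
circle at angle $(-1)^j j\delta$. These points are distinct, and $c_n$ is
opposite $c_0$. Put a group $A$ of $n$ agents on the circle at angle $\delta$,
a group $B$ of $n$ agents on the circle at angle $-\delta$, and a group $Z$ of
$n+1$ agents at the center. Every agent ranks by Euclidean distance $d$,
preferring the higher index when distances are equal. In particular, $Z$ ranks
$c_n\succ c_{n-1}\succ\dots\succ c_0$. This defines $\sigma^{(n)}$.

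\emph{The winner.} Call an edge \emph{heavy} if its weight exceeds $2n$. A
heavy edge needs the support of $Z$, so it goes from a higher index to a lower
one. The heavy edges therefore contain no cycle, and Ranked Pairs, which takes
them first, locks them all.

The angles of $c_j$ and $c_{j-1}$ add up to $\pm\delta$. The perpendicular
bisector of these two points is thus the line through the center at angle
$\pm\delta/2$, which strictly separates $A$ from $B$. So one of $A$ and $B$
joins $Z$ in preferring $c_j$ to $c_{j-1}$, and $c_j\to c_{j-1}$ is heavy.
Every alternative except $c_n$ now has an incoming locked edge, and $c_n$
wins.

\emph{The costs.} The $2n$ agents of $A\cup B$ are within $\delta$ of $c_0$,
and hence at least $2-\delta$ from $c_n$. Therefore
\[
\dist(\text{Ranked-Pairs},\sigma^{(n)})\;\ge\;
\frac{\phi(c_n,d)}{\phi(c_0,d)}\;\ge\;
\frac{(n+1)+2n(2-\delta)}{(n+1)+2n\delta}
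\;=\;\frac{5n+1-2\pi}{n+1+2\pi},
\]
which tends to $5$. Conversely, more than a third of the agents rank $c_n$
first, so Lemma~\ref{lem:support} bounds the ratio by $5$ for every consistent
metric.
\end{proof}

The ties in distance are only a convenience. For a small $\eta>0$, move each
$c_j$ inward to radius $1-j\eta$, and then perturb the alternatives by a much
smaller amount to remove any remaining ties. The ranking of $Z$ is unchanged.
So are the comparisons that $A$ and $B$ make between consecutive alternatives,
since these were strict. Thus $c_n$ still wins, and the costs change by
arbitrarily little.

\subsection{The Schulze rule}

The same heavy edges determine the Schulze winner.

\begin{corollary}\label{cor:schulze}
The Schulze winner of $\sigma^{(n)}$ is unique, and
\[
\lim_{n\to\infty}\dist(\text{Schulze},\sigma^{(n)})=5.
\]
\end{corollary}

\begin{proof}
Let $j<n$. The path $c_n\to c_{n-1}\to\dots\to c_j$ consists of heavy edges,
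while no heavy edge enters $c_n$. Hence $p(c_n,c_j)>2n\ge p(c_j,c_n)$, and
$c_n$ is again the only winner.
\end{proof}

\section{Distortion in Euclidean space}

Each of the two groups near $c_0$ contributed $2$ to the ratio above. In
$\R^k$ there is room for $k$ such groups, and no configuration does worse.
For the latter claim we use Helly's theorem \cite[Section~1.3]{Matousek}: a
finite family of convex sets in $\R^k$ has a common point if every subfamily
of at most $k+1$ sets does.

\begin{theorem}\label{thm:euclid}
Let $k\ge2$, and let $f$ be Ranked Pairs or the Schulze rule, with any
tie-breaking. If agents and alternatives are points of $\R^k$ and the
Euclidean distance $d$ is consistent with $\sigma$, then
\[
\phi(f(\sigma),d)\le(2k+1)\min_{c\in\C}\phi(c,d).
\]
No smaller constant is valid for all numbers of agents and alternatives.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $x$ be the winner and $y$ another alternative. By
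Lemma~\ref{lem:support}, it suffices to show that at least $N/(k+1)$ agents
lie outside the set
\[
H_0=\{z\in\R^k:\|z-y\|<\|z-x\|\}.
\]
Suppose not. Then $w(y,x)>kN/(k+1)>N/2$.

There is a path $x=x_0\to x_1\to\dots\to x_t=y$ whose edges all have weight at
least $w(y,x)$ (a well-known fact; compare \cite[Lemma~2.2]{Kempe}). For
Ranked Pairs, the edge $y\to x$ was rejected, so it formed a cycle with
earlier edges. For Schulze, $p(x,y)\ge p(y,x)\ge w(y,x)$. For $1\le i\le t$,
let
\[
H_i=\{z\in\R^k:\|z-x_{i-1}\|\le\|z-x_i\|\}.
\]
Each of $H_0,\dots,H_t$ is convex and misses fewer than $N/(k+1)$ agents, so
any $k+1$ or fewer of them contain a common agent. By Helly's theorem, some
point $z$ lies in all of them. Then $\|z-x\|\le\|z-y\|<\|z-x\|$, a
contradiction.

\emph{Lower bound.} Let $e_1,\dots,e_k$ be the standard basis, and let
$e=(1,\dots,1)/\sqrt k$. Choose a unit vector $u_0$ whose coordinates are
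strictly increasing and sum to zero, and let $\gamma>0$ be the least gap
between them. Let $u_j$ be $u_0$ shifted cyclically $j$ places to the left.
Each $u_j$ is orthogonal to $e$. Also, $u_j$ exceeds $u_{j-1}$ by at least
$\gamma$ in all coordinates but one, because a shift replaces every value
except the largest by the next larger value.

Fix $n\ge1$ and $0<\epsilon<1$, and take an integer
$m>2\pi/(\epsilon\gamma\sin\epsilon)$. The alternatives are the unit vectors
\[
c_j=(\cos\theta_j)\,e+(\sin\theta_j)\,u_j,\qquad
\theta_j=\epsilon+\frac jm(\pi-2\epsilon),\qquad 0\le j\le m.
\]
Put $n$ agents at each of the $k$ points $a_i=e+\epsilon e_i$, and $n+1$
agents at the origin. As before, agents rank by distance and break ties toward
the higher index.

The agents at $a_i$ are strictly closer to $c_j$ than to $c_{j-1}$ if
$\langle a_i,c_j-c_{j-1}\rangle>0$. Write
$c_j-c_{j-1}=(\sin\theta_j)(u_j-u_{j-1})+r_j$, where
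\[
r_j=(\cos\theta_j-\cos\theta_{j-1})\,e+(\sin\theta_j-\sin\theta_{j-1})\,u_{j-1}
\]
has length at most $\theta_j-\theta_{j-1}\le\pi/m$. Since $\|a_i\|\le2$ and
$\sin\theta_j\ge\sin\epsilon$, for $k-1$ values of $i$ we get
\[
\langle a_i,c_j-c_{j-1}\rangle\ge\epsilon\gamma\sin\epsilon-2\pi/m>0.
\]
Counting the agents at the origin, every edge $c_j\to c_{j-1}$ has weight at
least $kn+1$, while every edge from a lower index to a higher one has weight
at most $kn$. The arguments of Theorem~\ref{thm:main} and
Corollary~\ref{cor:schulze}, with threshold $kn$ in place of $2n$, show that
$c_m$ is the only winner under either rule.

Finally, $c_0$ and every $a_i$ are within $\epsilon$ of $e$, and $c_m$ is
within $\epsilon$ of $-e$. Hence
\[
\frac{\phi(c_m,d)}{\phi(c_0,d)}\ge
\frac{(n+1)+kn(2-2\epsilon)}{(n+1)+2kn\epsilon},
\]
which tends to $2k+1$ as $n\to\infty$ and $\epsilon\to0$.
\end{proof}

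\section{Conclusions}

The lower bound of $5$ for Ranked Pairs and the Schulze rule needs only three
groups of agents and a circle. Two groups that nearly coincide are split on
every step of a path, so the group at the center decides each step and with it
the election. The Euclidean plane contains no worse example, and each further
dimension raises the worst-case distortion by exactly $2$.

\end{document}
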